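\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\eh}{\hat{e}}
\newcommand{\ih}{\hat{\imath}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\size}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nearly Tight Bounds for Optimal Subarchitecture Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Optimal subarchitecture extraction asks for the variant of a network that best trades off parameter size, inference speed, and error, as measured by de Wynter's $W$-coefficient. For smooth and strongly convex training objectives, we give a randomized scheme that returns a trained network whose coefficient is at least $1-\epsilon$ times the optimum. Its number of gradient evaluations is governed by the packing numbers of the search space, and we prove a nearly matching lower bound for each search space. When the candidates are weight-sharing subnetworks described by $d$ architectural parameters, the optimal cost is $\epsilon^{-\max\{2,d\}}$ single-example gradients, up to logarithmic factors. This cost does not depend on the number of candidates, weights, or examples. Training and validating a coarse grid of candidates costs $\epsilon^{-(d+2)}$.
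\end{abstract}

\section{Introduction}

A large neural network usually comes with many smaller variants, obtained by lowering its depth or its widths. Some of them are almost as accurate as the original and far cheaper to run. The size and speed of a variant can be read off its description, but its error is known only after it has been trained and evaluated.

De Wynter \cite{deWynter} formalized the choice among these variants as \emph{optimal subarchitecture extraction} (OSE), and combined the three criteria into one score, the $W$-coefficient. The accompanying algorithm trains evenly spaced members of a sorted list of candidates. It was later used to compress BERT \cite{Bort}.

That work leaves open how much training is needed to get close to the best score. Variants of one network have much in common, so a gradient computed for one of them should be informative about others. We determine how far this can be exploited.

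\subsection{Summary of Results}

The main result of \cite[Theorems 2--4]{deWynter} concerns instances with the strong $AB^nC$ property. This means that the middle layers dominate the cost, and that the loss is smooth with bounded stochastic gradients. Given a stride $\varsigma\geq 1$ and $s$ training steps, the stated running time is
\[
O\big(\size{\Xi}+\size{W_T^*}(1+\size{\Theta}\size{B}\size{\Xi}/(\varsigma s^{3/2}))\big),
\]
where $\Xi$ is the search space, $\Theta$ the hyperparameter space, $\size{B}$ the batch size, and $\size{W_T^*}$ the size of the largest candidate. The stated error is $\varsigma-1$ \emph{positions} in the sorted list, and the algorithm is described as an FPTAS when the objective is strongly convex. A bound on positions does not control the value of the coefficient. Moreover, the bound itself can fail under these hypotheses (Remark~\ref{rem:stride}).

We keep smoothness, bounded gradients, and strong convexity, and drop the condition on the layers. Since the coefficient divides by the error, we assume a known lower bound $\lambda>0$ on the latter. Our algorithms return an architecture, with weights, whose coefficient is at least $(1-\epsilon)\OPT$. They perform no search over $\Theta$. A \emph{query} is one evaluation of the loss and its gradient on one example.

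\begin{enumerate}
\item \emph{Every search space} (Theorem~\ref{thm:main}). The optimal number of queries is characterized by
\[
\Gamma(\epsilon)=\sup_{\epsilon\leq\delta\leq1}\nu(\delta)\,\delta^2/\epsilon^2,
\]
where $\nu(\delta)$ is a packing number of $\Xi$ that does not involve the data. The upper and lower bounds agree up to logarithmic factors, constant factors in the parameters of $\Gamma$, and an additive $O(\epsilon^{-2})$.
\item \emph{Grids} (Corollary~\ref{cor:grid}). For weight-sharing subnetworks with $d$ architectural parameters, the running time is $\Ot(c_T\,\epsilon^{-\max\{2,d\}})+O(\epsilon^{-1}\log\size{\Xi})$, where $c_T$ is the cost of one gradient step. The exponent is optimal for every $d$. For $d\leq2$, the entire search costs about as much as estimating the loss of one network by sampling.
\item \emph{Chains} (Corollary~\ref{cor:chains}). If $\Xi$ is a union of $\omega$ chains of subnetworks, the running time is $\Ot(\size{\Xi}+c_T\,\omega/\epsilon^2)$. With $\omega=\size{\Xi}$, this applies without any weight sharing. In that case the linear dependence on $\size{\Xi}$ is unavoidable.
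\end{enumerate}

\subsection{Related Work}

We know of no later improvement of the guarantees in \cite{deWynter}. The closest rigorous results concern model selection on a computational budget. Agarwal, Bartlett, and Duchi \cite{ABD} train a coarse grid of models from one nested hierarchy, and prove oracle inequalities for the penalized risk. Our covers extend their grids to partial orders, and also resemble approximate Pareto sets \cite{PY}. Applied directly to our problem, the coarse-grid approach validates $O(\epsilon^{-d})$ models on $\Ot(\epsilon^{-2})$ examples each. We save a factor of $1/\epsilon$ for $d=1$, and of $1/\epsilon^2$ for $d\geq2$.

Hyperband \cite{Hyperband} and the functional bandits of Dorn et al.\ \cite{Dorn} divide a budget among separate training problems, and so pay for every candidate they consider. Bandits on metric spaces \cite{KSU,XArmed} share information between nearby arms. Their complexity is also expressed through packings at several scales, but the metric is given in advance. In our problem the positions of the trained candidates in weight space are unknown, and that space may have any dimension. Weight sharing itself is common in architecture search \cite{OFA}. Without convexity, exact architecture minimization is NP-hard already for two hidden layers \cite{Lee}.

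Several of our tools are standard. The first algorithm is an outer approximation method \cite{Kelley,DG} with quadratic cuts, as in \cite{Olama,Guigues}; see \cite{Basu} for the oracle complexity of mixed-integer convex problems. Our estimator is a form of multilevel Monte Carlo \cite{HS,Giles}, and a similar transition between a sampling rate and a dimension-dependent rate occurs in parametric integration \cite{HS}. The second algorithm uses the gradient estimate of SVRG \cite{SVRG}. The lower bound ends with the usual information argument for bandits \cite{Auer}. Our contribution is the link between the subnetwork order and the geometry of nearly optimal weights. Lemma~\ref{lem:pack} gives one direction, and the construction in Appendix~\ref{app:lower} gives the converse.

\subsection{Outline}

Section~\ref{sec:ose} defines the problem and states the lower bound. Section~\ref{sec:alg} develops two algorithms. The first nearly attains the lower bound on every search space, and the second has a low running time when small covers are available. Section~\ref{sec:analysis} proves their time and error bounds, and Section~\ref{sec:conclusion} lists what remains open.

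\section{Optimal Subarchitecture Extraction}\label{sec:ose}

\subsection{Background}

Let $\Xi$ be a finite set of candidate architectures and $D$ a dataset. A candidate $\xi$ has a known parameter size $p(\xi)$, a known surrogate inference speed $\ih(\xi)$, and a nonempty compact convex weight set $W_\xi\subset\mathbb{R}^{p(\xi)}$. Its loss on example $j$ is $\ell_{\xi,j}(w)$, and its \emph{surrogate error} is $\eh_\xi(w)=\size{D}^{-1}\sum_j\ell_{\xi,j}(w)$. The \emph{maximum point} $T\in\Xi$ maximizes both $p$ and $\ih$.

\begin{definition}[$W$-coefficient \cite{deWynter}]
For $w\in W_\xi$, let
\[
\W(\xi,w)=\frac{a(\xi)}{\eh_\xi(w)},\qquad
a(\xi)=c\left(1-\frac{p(\xi)}{p(T)}\right)\left(1-\frac{\ih(\xi)}{\ih(T)}\right).
\]
We assume that $a$ is not identically zero, and choose $c\geq1$ so that $\max a=1$.
\end{definition}

The factor $c$ does not affect approximation ratios.

\begin{definition}
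An instance is \emph{regular}, with known constants $L\geq\mu>0$, $G>0$, and $\lambda>0$, if the following hold on every $W_\xi$:
\begin{itemize}
\item each $\ell_{\xi,j}$ takes values in $[0,1]$, and its gradient is $L$-Lipschitz with norm at most $G$;
\item $\eh_\xi$ is $\mu$-strongly convex, and $\eh_\xi\geq\lambda$.
\end{itemize}
\end{definition}

The individual losses need not be convex. If $y$ minimizes $\eh_\xi$ on $W_\xi$, strong convexity gives
\begin{equation}\label{eq:growth}
\norm{w-y}^2\leq\frac{2}{\mu}\big(\eh_\xi(w)-\eh_\xi(y)\big)\qquad\text{for all }w\in W_\xi.
\end{equation}
In particular, the squared diameter of $W_\xi$ is at most $8/\mu$.

\begin{definition}
A \emph{subnetwork order} is a partial order $\preceq$ on $\Xi$ with two properties.
\begin{itemize}
\item If $\xi\prec\zeta$, then $\ih(\xi)\leq\ih(\zeta)$, and the weight coordinates of $\xi$ are a proper subset of those of $\zeta$. Padding with zeros maps $W_\xi$ into $W_\zeta$ and preserves the loss on every example.
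\item $\Xi$ splits into \emph{families}, each with a greatest element, and members of different families are incomparable.
\end{itemize}
\end{definition}

The order is part of the input. This excludes no instance, since each candidate may form its own family. Note that $a$ is nonincreasing along $\preceq$. Within a family we work in the weight space of its greatest element, take all gradients there, and write simply $\ell_j$ and $\eh$. Thus $\xi\preceq\zeta$ implies $W_\xi\subseteq W_\zeta$.

\begin{example}
Take a frozen network with bounded features. Let candidate $(n,h)$ be a linear classifier on the first $h$ channels of each of the first $n$ layers. Restrict its weights to the unit ball, and use the logistic loss with weight decay, scaled into $[0,1]$. This instance is regular, and the coordinatewise order makes $\Xi$ a single family.
\end{example}

\subsection{Approximate Subarchitecture Extraction}

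\begin{definition}
Let $\OPT=\max_{\xi,w}\W(\xi,w)$ and $0<\epsilon<1$. A pair $(\xi,w)$ with $w\in W_\xi$ is \emph{$\epsilon$-optimal} if $\W(\xi,w)\geq(1-\epsilon)\OPT$.
\end{definition}

Such a pair is approximately Pareto optimal: no candidate that is at least as small and as fast has surrogate error below $(1-\epsilon)\eh(w)$. We write $t^*=1/\OPT$. Then $\lambda\leq t^*\leq1$, and $\eh(w)\geq t^*a(\xi)$ whenever $w\in W_\xi$.

As in \cite{deWynter}, the architecture is a black box. A query $(\xi,w,j)$ returns $\ell_{\xi,j}(w)$ and its gradient. We count arithmetic operations at unit cost, and let $c_T$ bound the cost of a query, of a projection $\Pi_\xi$ onto $W_\xi$, and of a vector operation. If the weight sets are balls or boxes and backpropagation takes linear time, then $c_T=O(\size{W_T^*})$. Hyperparameters that alter the loss can be treated as part of $\xi$.

Constants hidden by $O(\cdot)$ depend on $L,G,\mu,\lambda$, and are polynomially bounded in $L$, $G$, $1/\mu$, and $1/\lambda$. The notation $\Ot(x)$ also hides powers of $\log(x/\epsilon)$.

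\subsection{Complexity of OSE}

\begin{definition}
Let $N_\delta(\xi)=\{\zeta\succeq\xi: a(\zeta)\geq a(\xi)-\delta\}$. A \emph{$\delta$-cover} is a subset of $\Xi$ that meets every $N_\delta(\xi)$. A \emph{$\delta$-packing} is a set of candidates whose sets $N_\delta(\xi)$ are pairwise disjoint. For $0<\alpha\leq1$, let $\nu_\alpha(\delta)$ be the largest size of a $\delta$-packing whose members have $a\geq\alpha$, and put
\[
\Gamma_\alpha(\epsilon)=\sup_{\epsilon\leq\delta\leq1}\nu_\alpha(\delta)\,\frac{\delta^2}{\epsilon^2}.
\]
\end{definition}

Clearly $\epsilon^{-2}\leq\Gamma_\alpha(\epsilon)\leq\size{\Xi}\epsilon^{-2}$. The threshold $\alpha$ will be of order $\lambda$, since a candidate with $a<\lambda$ is never optimal.

Fix the regularity constants and a \emph{search space} $(\Xi,\preceq,a)$. Let $Q(\epsilon)$ be the least $N$ for which some randomized algorithm, on every regular instance with this search space, returns an $\epsilon$-optimal pair within $N$ queries with probability at least $2/3$. The weight sets, their dimensions, and the dataset may vary with the instance.

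\begin{lemma}\label{lem:lower}
Let $L\geq2$, $G\geq1$, $\mu\leq1/8$, and $\lambda\leq1/32$. Put $\epsilon'=20\epsilon/\lambda$. If $\epsilon'\leq\delta\leq1$ and $\nu_{32\lambda}(\delta)\geq3$, then
\[
Q(\epsilon)\geq\nu_{32\lambda}(\delta)\,(\delta/\epsilon')^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:lower}
For constants as in Lemma~\ref{lem:lower} and $\epsilon'\leq1$, every search space satisfies
\[
Q(\epsilon)\geq\Gamma_{32\lambda}(\epsilon')-2/(\epsilon')^2.
\]
\end{theorem}
\begin{proof}
Scales with $\nu_{32\lambda}(\delta)\leq2$ contribute at most $2/(\epsilon')^2$ to the supremum. Lemma~\ref{lem:lower} applies to all other scales.
\end{proof}

\begin{remark}\label{rem:stride}
The hypotheses of \cite{deWynter} do not by themselves allow candidates to be skipped. Take depths $n=1,\dots,N$, with $p$ and $\ih$ proportional to $n$. Let every example have loss $c_n+\norm{w}^2/4$ on the unit ball, and start training at $w=0$. Set $c_n=1/2$, except that $c_{n^*}=\lambda<1/8$ at one depth $n^*\in[N/4,N/2]$ missed by stride $2$.

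The algorithm of \cite{deWynter} returns a depth of at most $2$, while $n^*$ is optimal. It is therefore off by at least $N/4-2$ positions, and attains at most $8\lambda\,\OPT$. The step that fails is the claim that the surrogate error is ordered by depth. We use no result of \cite{deWynter} in our proofs.
\end{remark}

\section{Approximation Algorithms for OSE}\label{sec:alg}

We first show how to estimate the error at many weight vectors cheaply when they are clustered. We then show that the promising weight vectors are always clustered. Throughout, let
\[
m=\frac{\lambda\mu}{8},\qquad H=\frac{70L}{m},\qquad \delta_k=4^{-k},\qquad r_k=\sqrt{\frac{32\delta_k}{m}}.
\]
Note that $r_{k-1}=2r_k$.

\subsection{Surrogate Functions}

Let $P_x(w)=\eh(x)+\langle\nabla\eh(x),w-x\rangle$ be the tangent plane of $\eh$ at $x$. Let $P_x^j$ be the tangent plane of $\ell_j$ at $x$, which one query reveals.

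Fix $K\geq1$, and put $\gamma=\delta_K$. A \emph{forest} consists of at most $N$ weight vectors, arranged in levels $0,\dots,K$. Each node $x$ at level $k\geq1$ has a parent $x'$ at level $k-1$, in the same family, with $\norm{x-x'}\leq r_{k-1}$. Nodes are created after their parents, and may depend on all earlier samples.

Given a failure probability $\beta$, set
\[
\Lambda=1+\ln\frac{N}{\beta},\qquad B=\max\Big\{\frac{96L}{m},\,1+Gr_0\Big\},\qquad
n_k=\Big\lceil 81\Lambda B^2(K+1)^2\frac{\delta_k^2}{\gamma^2}\Big\rceil.
\]
For a node $x$ at level $k$, draw $n_k$ fresh examples $j$ uniformly with replacement, and define the affine function
\begin{equation}\label{eq:est}
A_x=\frac{1}{n_0}\sum_jP_x^j\quad(k=0),\qquad
A_x=A_{x'}+\frac{1}{n_k}\sum_j\big(P_x^j-P_{x'}^j\big)\quad(k\geq1).
\end{equation}
This takes at most $2n_k$ queries. We call the node \emph{accurate} if
\[
\size{A_x(x)-\eh(x)}\leq\gamma\qquad\text{and}\qquad\norm{\nabla A_x-\nabla\eh(x)}\leq\frac{\gamma}{(K+1)r_k}.
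\]

\begin{lemma}\label{lem:est}
With probability at least $1-\beta$, every node is accurate.
\end{lemma}
\begin{proof}
Consider the mean of $n$ i.i.d.\ vectors of norm at most $b$. Its distance from its expectation is at most $b/\sqrt n$ on average, and changes by at most $2b/n$ when one vector is replaced. By McDiarmid's inequality \cite{McDiarmid}, this distance exceeds its average by $s$ with probability at most $\exp(-ns^2/(2b^2))$. Hence it is at most $3b\sqrt{\Lambda/n}$, except with probability $e^{-\Lambda}$.

At a node $x$ of level $k$, represent an affine function $\psi$ by the vector $(\psi(x),r_k\nabla\psi)$. For $k\geq1$ and $\psi=P_x^j-P_{x'}^j$, smoothness and $\norm{x-x'}\leq2r_k$ give
\[
\size{\psi(x)}\leq2Lr_k^2,\qquad r_k\norm{\nabla\psi}\leq2Lr_k^2.
\]
So the vector has norm at most $3Lr_k^2\leq B\delta_k$. For $k=0$ and $\psi=P_x^j$, its norm is at most $1+Gr_0\leq B\delta_0$.

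Let $E_x$ be the sample mean in \eqref{eq:est} minus its expectation given the past, and let $\theta=\gamma/(3(K+1))$. By a union bound, with probability at least $1-\beta$ every node satisfies
\[
\size{E_x(x)}\leq\theta,\qquad\norm{\nabla E_x}\leq\theta/r_k.
\]
Let $x_0,\dots,x_k=x$ be the path from the root to $x$. Then $A_x-P_x=\sum_iE_{x_i}$, and $\norm{x-x_i}\leq r_i+r_{i+1}+\dots\leq2r_i$. The error in the value at $x$ is therefore at most $3(k+1)\theta\leq\gamma$. The error in the gradient is at most $\sum_{i\leq k}\theta/r_i\leq2\theta/r_k$.
\end{proof}

An accurate node at the last level yields a lower bound on $\eh$ that is valid for its whole family.

\begin{lemma}\label{lem:cut}
Let $x$ be an accurate node at level $K$, and put $q_x(w)=A_x(w)-2\gamma+\frac m2\norm{w-x}^2$. For every weight vector $w$ of its family,
\[
\eh(w)-4\gamma-\frac L2\norm{w-x}^2\leq q_x(w)\leq\eh(w).
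\]
\end{lemma}
\begin{proof}
Using $s\leq1+s^2$, we have
\[
\size{A_x(w)-P_x(w)}\leq\gamma+\gamma\norm{w-x}/r_K\leq2\gamma+\tfrac{m}{32}\norm{w-x}^2.
\]
Thus $P_x(w)-4\gamma\leq q_x(w)\leq P_x(w)+m\norm{w-x}^2$. The lower bound follows from smoothness. The upper bound follows from strong convexity, since $m\leq\mu/2$.
\end{proof}

\subsection{Certificates for the $W$-coefficient}

\begin{definition}
A \emph{certificate} $(\Phi,t)$ consists of a number $t>0$ and, for each family, an $m$-strongly convex function $\Phi$ with $\lambda/2\leq\Phi\leq\eh$, such that
\[
\Phi(w)\geq t\,a(\xi)\qquad\text{for all }\xi\in\Xi\text{ and }w\in W_\xi.
\]
The \emph{slack} of $(\xi,w)$ is $\Phi(w)-t\,a(\xi)$.
\end{definition}

Evaluating a certificate at an optimal pair shows that $t\leq t^*\leq1$. The next lemma is the reason that the number of weights does not enter our query bounds.

\begin{lemma}\label{lem:pack}
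Let $(\Phi,t)$ be a certificate, and let $(\xi,w)$ and $(\xi',w')$ have slack at most $3\delta_k$. If $N_{\delta_k}(\xi)$ and $N_{\delta_k}(\xi')$ intersect, then $\norm{w-w'}\leq r_k$.
\end{lemma}
\begin{proof}
Let $\zeta$ lie in both sets, and put $\bar a=(a(\xi)+a(\xi'))/2$. Both $w$ and $w'$ belong to $W_\zeta$, and so does their midpoint. Therefore
\[
t\bar a-\delta_k\leq t\,a(\zeta)\leq\Phi\Big(\frac{w+w'}{2}\Big)\leq t\bar a+3\delta_k-\frac m8\norm{w-w'}^2.
\]
Rearranging gives $\norm{w-w'}^2\leq32\delta_k/m$.
\end{proof}

\subsection{Algorithms}

Algorithm~\ref{alg:one} maintains a certificate and refines it where the slack is small. Each round either raises $t$ or finds a pair showing that $t$ is close to $t^*$. A \emph{$\gamma$-minimizer} is a point whose value is within $\gamma$ of the minimum. Since $\Phi$ is known explicitly, finding one takes no queries.

\begin{algorithm}[ht]
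\caption{Extraction by certificates.}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a regular instance, a subnetwork order, and $\epsilon,\beta\in(0,1)$.
\STATE In each family, pick a weight vector $w_0$ and set $\Phi(w)\gets\lambda/2+\frac m2\norm{w-w_0}^2$.
\STATE Set $t\gets\lambda/2$, and let $K$ be the least integer with $\delta_K\leq\lambda/12$.
\FOR{rounds $i=1,2,\dots$}
\STATE Set $\gamma\gets\delta_K$. For each $\xi$, find a $\gamma$-minimizer $w_\xi$ of $\Phi$ on $W_\xi$.
\STATE Call $\xi$ \emph{active} if $(\xi,w_\xi)$ has slack at most $3\gamma$.
\STATE For $0\leq k\leq K$, choose a maximal set $X_k$ of points $w_\xi$, with $\xi$ active, in which any two points of the same family are more than $r_k$ apart.
\STATE For $k\geq1$, give each point of $X_k$ a parent in $X_{k-1}$, in its family and within distance $r_{k-1}$.
\STATE Compute \eqref{eq:est} on this forest, with failure probability $\beta/(2i^2)$.
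\STATE For each $x\in X_K$, set $\Phi\gets\max\{\Phi,q_x\}$ in the family of $x$.
\STATE For each $\xi$, find a $\gamma$-minimizer $w'_\xi$ of the new $\Phi$ on $W_\xi$.
\STATE Call $(\xi,w'_\xi)$ a \emph{witness} if its new slack is at most $2\gamma$.
\IF{there is no witness}
\STATE $t\gets t+\gamma$
\ELSIF{$\gamma>\epsilon\lambda/H$}
\STATE $K\gets K+1$
\ELSE
\RETURN a witness
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The parents exist because $X_{k-1}$ is maximal.

Algorithm~\ref{alg:one} inspects every candidate in every round. Algorithm~\ref{alg:two} avoids this when covers are supplied. It starts from large networks, and trains each smaller one from the weights of its parent.

\begin{algorithm}[ht]
\caption{Extraction along covers.}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a regular instance, a subnetwork order, $\epsilon\in(0,1)$, and the least $K$ with $\gamma=\delta_K\leq\epsilon\lambda/4$.
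\STATE {\bfseries Input:} $\delta_k$-covers $S_k$ for $0\leq k\leq K$, and for each $\zeta\in S_k$ with $k\geq1$, a parent in $S_{k-1}\cap N_{\delta_{k-1}}(\zeta)$.
\STATE Set $M=1000K$, $\eta=\mu/(ML^2)$, and $J=\lceil M^2L^2/\mu^2\rceil$. In \eqref{eq:est}, use $N=\sum_k\size{S_k}$ and $\beta=1/10$.
\STATE For each $\zeta\in S_0$, create a root at any $x\in W_\zeta$, and compute $A_x$.
\FOR{$k=1,\dots,K$, and each $\zeta\in S_k$ whose parent has a node $x'$ at level $k-1$}
\STATE Set $w_0\gets\Pi_\zeta(x')$. For $0\leq i<J$, draw a fresh uniform example $j$ and set
\[
w_{i+1}\gets\Pi_\zeta\big(w_i-\eta\,(\nabla A_{x'}+\nabla\ell_j(w_i)-\nabla\ell_j(x'))\big).
\]
\STATE Set $x\gets(w_1+\dots+w_J)/J$.
\STATE If $\norm{x-x'}\leq r_{k-1}$, make $x$ the node of $\zeta$ at level $k$, with parent $x'$, and compute $A_x$.
\ENDFOR
\RETURN the pair $(\zeta,x)$ at level $K$ with the largest \emph{score} $a(\zeta)/\max\{\lambda,A_x(x)+\gamma\}$, if there is one
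\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first analyze one round of Algorithm~\ref{alg:one} and one training run of Algorithm~\ref{alg:two}. The time and error bounds follow from these two lemmas.

\subsection{Rounds and Training Runs}

Call an execution of Algorithm~\ref{alg:one} \emph{accurate} if every node of every round is accurate. By Lemma~\ref{lem:est}, this has probability at least $1-\sum_i\beta/(2i^2)\geq1-\beta$.

\begin{lemma}\label{lem:round}
In an accurate execution, $(\Phi,t)$ is always a certificate. Moreover, in every round:
\begin{enumerate}
\item[(i)] $\size{X_k}\leq\nu_{\lambda/4}(\delta_k)$ for all $k\leq K$;
\item[(ii)] every witness $(\xi,w)$ satisfies $a(\xi)\geq\lambda/4$ and $\eh(w)\leq t\,a(\xi)+H\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the diameter bound, initially $\lambda/2\leq\Phi\leq\lambda/2+4m/\mu=\lambda$. So the initial pair is a certificate. A maximum of $m$-strongly convex functions is $m$-strongly convex, and $q_x\leq\eh$ by Lemma~\ref{lem:cut}. Hence updating $\Phi$ preserves the certificate. If there is no witness, then $\min_{W_\xi}\Phi>t\,a(\xi)+\gamma\geq(t+\gamma)a(\xi)$ for every $\xi$. Hence updating $t$ also preserves it.

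(i) An active candidate has $a(\xi)\geq t\,a(\xi)\geq\lambda/2-3\gamma\geq\lambda/4$, and its slack is at most $3\gamma\leq3\delta_k$. Take the candidates of two points of $X_k$. If they are in the same family, their sets $N_{\delta_k}$ are disjoint by Lemma~\ref{lem:pack}. Otherwise these sets lie in different families. So the candidates of $X_k$ form a $\delta_k$-packing.

(ii) Let $\Phi^-\leq\Phi$ be the function before the update. A witness has $\Phi^-(w)\leq t\,a(\xi)+2\gamma$. Since $w_\xi$ is a $\gamma$-minimizer of $\Phi^-$, the candidate $\xi$ was active, and so $a(\xi)\geq\lambda/4$.

Lemma~\ref{lem:pack}, applied to $\Phi^-$ with $\xi'=\xi$, gives $\norm{w-w_\xi}\leq r_K$. By maximality, some $x\in X_K$ of the same family is within $r_K$ of $w_\xi$. Lemma~\ref{lem:cut} now yields
\[
\eh(w)\leq q_x(w)+4\gamma+2Lr_K^2\leq t\,a(\xi)+(6+64L/m)\gamma\leq t\,a(\xi)+H\gamma.
\]
\end{proof}

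\begin{lemma}\label{lem:sgd}
Consider one training run of Algorithm~\ref{alg:two}, conditioned on everything before it. Let $y$ minimize $\eh$ on $W_\zeta$, and let $b=\nabla A_{x'}-\nabla\eh(x')$. Then
\[
\E[\eh(x)-\eh(y)]\leq\frac{5\mu}{2M}\norm{x'-y}^2+\frac2\mu\norm{b}^2.
\]
\end{lemma}
\begin{proof}
Write one step as $w^+=\Pi_\zeta(w-\eta g)$, with $g=\nabla\eh(w)+b+z$. Given $w$, the noise $z$ has mean zero, and
\[
\E\norm{z}^2\leq L^2\norm{w-x'}^2\leq2L^2\norm{w-y}^2+2L^2\norm{x'-y}^2.
\]
Put $\Delta=(\norm{w-y}^2-\norm{w^+-y}^2)/(2\eta)$. The optimality condition for the projection gives
\[
\langle g,w^+-y\rangle\leq\Delta-\norm{w^+-w}^2/(2\eta).
\]
Smoothness and strong convexity give
\[
\eh(w^+)-\eh(y)\leq\langle\nabla\eh(w),w^+-y\rangle+\tfrac L2\norm{w^+-w}^2-\tfrac\mu2\norm{w-y}^2.
\]
We also have $-\langle b+z,w^+-w\rangle\leq\eta\norm{b+z}^2+\norm{w^+-w}^2/(4\eta)$. Since $\eta\leq1/(2L)$, these three inequalities combine to
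\[
\eh(w^+)-\eh(y)\leq\Delta-\langle b+z,w-y\rangle+\eta\norm{b+z}^2-\tfrac\mu2\norm{w-y}^2.
\]
Take expectations, and use $-\langle b,w-y\rangle\leq\norm{b}^2/\mu+\frac\mu4\norm{w-y}^2$. As $2\eta L^2\leq\mu/4$ and $\eta\leq1/\mu$, we obtain
\[
\E[\eh(w^+)-\eh(y)]\leq\E\Delta+2\eta L^2\norm{x'-y}^2+2\norm{b}^2/\mu.
\]
Over the $J$ steps, the terms $\Delta$ sum to at most $\norm{w_0-y}^2/(2\eta)\leq\norm{x'-y}^2/(2\eta)$. The claim follows by averaging and convexity, since $\eta J\geq M/\mu$ and $\eta L^2=\mu/M$.
\end{proof}

\subsection{Time Complexity}

\begin{theorem}\label{thm:time}
Put $\epsilon''=\epsilon\lambda/(4H)$ and $\Gamma=\Gamma_{\lambda/4}(\epsilon'')$.
\begin{enumerate}
\item[(i)] An accurate execution of Algorithm~\ref{alg:one} halts after
\[
O\big(\Gamma\log^3(2/\epsilon)\log(\Gamma/\beta)\big)
\]
queries. For fixed $\beta$, it takes $\Ot(c_T\size{\Xi}^2/\epsilon^2)$ steps.
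\item[(ii)] With $N=\sum_k\size{S_k}$, Algorithm~\ref{alg:two} makes
\[
O\Big(\log^2(2/\epsilon)\log(2N)\sum_{k=0}^K\size{S_k}\frac{\delta_k^2}{\epsilon^2}\Big)
\]
queries. Its number of steps is at most $O(c_T)$ times this bound.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Recall that $t\leq t^*\leq1$ at all times. For the first value of $K$ we have $\gamma>\lambda/48$, so $t$ is raised at most $48/\lambda$ times. Each later value of $K$ is reached through a witness $(\xi,w)$ at precision $4\gamma$. At that moment, Lemma~\ref{lem:round}(ii) gives
\[
t^*\leq\eh(w)/a(\xi)\leq t+16H\gamma/\lambda.
\]
So $t$ is then raised at most $16H/\lambda$ times. Each value of $K$ therefore lasts $O(1)$ rounds. The stopping rule keeps $\gamma>\epsilon''$, so there are $O(\log(2/\epsilon))$ rounds in total.

By Lemma~\ref{lem:round}(i), each forest has at most $(K+1)\Gamma$ nodes, whence $\Lambda=O(\log(\Gamma/\beta))$. The number of queries in a round is at most
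\[
\sum_{k=0}^K2n_k\,\nu_{\lambda/4}(\delta_k)=O\big(\Lambda K^3\,\Gamma_{\lambda/4}(\gamma)\big).
\]
Since $\Gamma_{\lambda/4}(\gamma)\leq(\epsilon''/\gamma)^2\Gamma$, the sum over $K$ is bounded by a geometric series. This proves the query bound.

Each $\Phi$ is a maximum of $O(\size{\Xi}\log(2/\epsilon))$ quadratics. Their gradients have norm $O(1)$ on the weight sets, which have diameter $O(1)$. For a convex function with subgradients bounded by $g$ on a convex set of diameter $R$, the projected subgradient method finds a $\gamma$-minimizer in $\lceil(gR/\gamma)^2\rceil$ iterations \cite[Section 3.1]{Bubeck}. The $2\size{\Xi}$ minimizations of a round thus take $\Ot(c_T\size{\Xi}^2/\epsilon^2)$ steps. This also bounds the cost of the queries and of choosing the sets $X_k$ greedily.

(ii) A member of $S_k$ requires $O(J+n_k)$ queries, projections, and vector operations. This is $O(\Lambda K^2\delta_k^2/\gamma^2)$, and $\gamma>\epsilon\lambda/16$.
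\end{proof}

\subsection{Error Bounds}

\begin{theorem}\label{thm:error}
An accurate execution of Algorithm~\ref{alg:one} returns an $\epsilon$-optimal pair. Algorithm~\ref{alg:two} returns an $\epsilon$-optimal pair with probability at least $2/3$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:one} returns a witness $(\xi,w)$ with $H\gamma\leq\epsilon\lambda\leq\epsilon\,\eh(w)$. By Lemma~\ref{lem:round}, $(1-\epsilon)\eh(w)\leq t\,a(\xi)\leq t^*a(\xi)$. This is the first claim.

For Algorithm~\ref{alg:two}, let $(\xi^*,w^*)$ be optimal, and write $a^*=a(\xi^*)$ and $e^*=\eh(w^*)$. Choose $\zeta_K\in S_K\cap N_{\delta_K}(\xi^*)$, and let $\zeta_{k-1}$ be the parent of $\zeta_k$. Then $a(\zeta_k)\geq a^*-\frac43\delta_k$. Let $y_k$ minimize $\eh$ on $W_{\zeta_k}$, with value $e_k$. The weight sets are nested and $e^*=t^*a^*$, so
\begin{equation}\label{eq:path}
e^*\geq e_k\geq t^*a(\zeta_k)\geq e^*-\tfrac43\delta_k.
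\end{equation}

Call level $k$ \emph{good} if $\zeta_k$ has a node $x_k$ there with $\eh(x_k)\leq e_k+\delta_k$. Level $0$ is good because $\delta_0=1$. Suppose that level $k-1$ is good and that $x_{k-1}$ is accurate. Both events are determined before $\zeta_k$ is trained. Apply \eqref{eq:growth} on $W_{\zeta_{k-1}}$ to $x_{k-1}$ and to $y_k$. Together with \eqref{eq:path}, this gives
\[
\norm{x_{k-1}-y_k}\leq\big(\sqrt8+\sqrt{32/3}\big)\sqrt{\delta_k/\mu}\leq\sqrt{40\delta_k/\mu}.
\]
Since $\mu r_{k-1}^2\geq1024\,\delta_k$, the bias $b$ in Lemma~\ref{lem:sgd} satisfies
\[
\frac2\mu\norm{b}^2\leq\frac{\gamma^2}{512(K+1)^2\delta_k}\leq\frac{\delta_k}{M}.
\]
That lemma then bounds the expectation of $\eh(x)-e_k$ by $101\delta_k/M$. By Markov's inequality, $\eh(x)\leq e_k+\delta_k$ except with probability $101/M$. In that case \eqref{eq:growth} gives
\[
\norm{x-x_{k-1}}\leq(\sqrt2+\sqrt{40})\sqrt{\delta_k/\mu}\leq r_{k-1}.
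\]
So the node is created, and level $k$ is good.

With probability at least $1-1/10-101K/M>2/3$, all nodes are therefore accurate and all levels are good. By accuracy, the score of every pair is at most its $W$-coefficient. Since $a^*\geq e^*\geq\lambda$, the score of $(\zeta_K,x_K)$ is at least
\[
\frac{a^*-\gamma}{e^*+3\gamma}\geq\Big(1-\frac{4\gamma}{\lambda}\Big)\OPT\geq(1-\epsilon)\OPT.
\]
Hence the pair with the largest score is $\epsilon$-optimal.
\end{proof}

We now evaluate the bounds on two classes of search spaces. The lower bounds in both corollaries assume the constants of Lemma~\ref{lem:lower}, with $\lambda\leq1/128$ and $\epsilon$ sufficiently small.

\begin{corollary}\label{cor:chains}
Suppose that $\Xi$ is given as a disjoint union of $\omega$ sorted chains. Then Algorithm~\ref{alg:two} can be run with $\Ot(\omega/\epsilon^2)$ queries and $\Ot(\size{\Xi}+c_T\,\omega/\epsilon^2)$ steps. Conversely, if $\omega\geq3$ different families each contain a candidate with $a\geq32\lambda$, then $Q(\epsilon)=\Omega(\omega/\epsilon^2)$.
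\end{corollary}
\begin{proof}
Group each chain by the value of $\lfloor a/\delta_k\rfloor$, and keep the greatest element of each group. In $O(\size{\Xi})$ steps this gives a $\delta_k$-cover of size at most $2\omega/\delta_k$, along with a covering element for every candidate. Thus $\sum_k\size{S_k}\delta_k^2=O(\omega)$, and Theorem~\ref{thm:time}(ii) applies. The converse is Lemma~\ref{lem:lower} with $\delta=1$.
\end{proof}

A \emph{$d$-grid} is a product $\Xi=\Xi_1\times\dots\times\Xi_d$ of sorted lists of positive integers, on which the coordinatewise order is a subnetwork order. We require $p$ and $\ih$ to be polynomials of degree at most $q$ with nonnegative coefficients. At the smallest candidate, each must be at most half its value at $T=(T_1,\dots,T_d)$.

The grid is \emph{full} if, for each $i$, we have $\Xi_i=\{1,\dots,T_i\}$ with $T_i\geq1/\epsilon$, and the monomials containing $\xi_i$ contribute at least a fraction $\sigma>0$ of $p(T)$. We treat $d$, $q$, and $\sigma$ as constants.

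\begin{corollary}\label{cor:grid}
On a $d$-grid, Algorithm~\ref{alg:two} can be run with $\Ot(\epsilon^{-\max\{2,d\}})$ queries and
\[
\Ot\big(c_T\,\epsilon^{-\max\{2,d\}}\big)+O\big(\epsilon^{-1}\log\size{\Xi}\big)
\]
steps. On every full $d$-grid, $Q(\epsilon)=\Omega(\epsilon^{-\max\{2,d\}})$.
\end{corollary}
\begin{proof}
Put $u_i=\xi_i/T_i$. Both $p/p(T)$ and $\ih/\ih(T)$ are convex combinations of monomials in $u\in[0,1]^d$, and the normalizing factor satisfies $1\leq c\leq4$. Raising every $u_i$ by at most $h$ therefore lowers $a$ by at most $8qh$.

Divide each axis into $\lceil8q/\delta\rceil$ equal intervals, and find by binary search the largest available value in each. The product of these sets of values is a $\delta$-cover of size $O(\delta^{-d})$. Rounding up each coordinate gives the parents. The upper bounds follow from Theorem~\ref{thm:time}(ii), because $\sum_k\delta_k^{2-d}/\epsilon^2=O(K\epsilon^{-\max\{2,d\}})$.

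For the lower bound, consider the box $u\in[1/4,1/2]^d$. There every nonconstant monomial is at most $1/2$. So each of $1-p/p(T)$ and $1-\ih/\ih(T)$ is at least half its maximum over $\Xi$. In particular, $a\geq1/4$ and $1-\ih/\ih(T)\geq1/4$ on the box.

Let $\xi$ and $\xi'$ lie in the box, with $u'_i\geq u_i+h$ for some $i$. Passing from $\xi$ to the coordinatewise maximum of $\xi$ and $\xi'$ raises $p/p(T)$ by at least $\sigma4^{1-q}h$. Hence every common upper bound $\zeta$ has $a(\zeta)\leq a(\xi)-\sigma4^{-q}h$. A subgrid of the box with spacing at least $2\cdot4^q\delta/\sigma$ is therefore a $\delta$-packing.

As $T_i\geq1/\epsilon$, there is a constant $\delta^\circ>0$ such that $\nu_{1/4}(\delta)$ is at least $3$ and is $\Omega(\delta^{-d})$ for $\epsilon\leq\delta\leq\delta^\circ$. Lemma~\ref{lem:lower} gives $\Omega(\epsilon^{-d})$ at $\delta=\epsilon'$, and $\Omega(\epsilon^{-2})$ at $\delta=\delta^\circ$.
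\end{proof}

For arbitrary search spaces we obtain our main result.

\begin{theorem}\label{thm:main}
For any fixed regularity constants, Algorithm~\ref{alg:one} yields a fully polynomial randomized approximation scheme for the $W$-coefficient, with $\Ot(\Gamma_{\lambda/4}(\epsilon\lambda/(4H)))$ queries. For constants as in Lemma~\ref{lem:lower} and $\epsilon\leq\lambda/20$, every search space satisfies
\[
\Gamma_{32\lambda}\Big(\frac{20\epsilon}{\lambda}\Big)-\frac{\lambda^2}{200\,\epsilon^2}
\;\leq\;Q(\epsilon)\;\leq\;
\Ot\Big(\Gamma_{\lambda/4}\Big(\frac{\epsilon\lambda}{4H}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Take $\beta=1/3$, and stop the algorithm if it exceeds the step bound of Theorem~\ref{thm:time}(i). With probability at least $2/3$ the execution is accurate, and Theorems~\ref{thm:time} and~\ref{thm:error} give its cost and correctness. The lower bound is Theorem~\ref{thm:lower}.
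\end{proof}

\section{Conclusion}\label{sec:conclusion}

On regular instances, the number of gradients needed for OSE is nearly determined by the packing numbers of the subnetwork order. Unrelated candidates must be paid for one at a time. Weight-sharing candidates on a $d$-grid can be searched with $\Ot(\epsilon^{-\max\{2,d\}})$ gradients, however many of them there are, and this exponent cannot be lowered.

Three limitations remain. First, like the FPTAS statement in \cite{deWynter}, our results assume strong convexity. They cover regularized heads on frozen features, but not end-to-end training of deep networks, and they concern the surrogate error only. Second, we have not optimized the dependence on $L/\mu$ and $1/\lambda$. Third, the lower bound uses a large dataset and black-box access to the losses. Small datasets, or losses of a known form, may admit faster algorithms.

\appendix
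\section*{Appendices}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We build a quadratic loss for which many members of a packing are tied for the optimum, at well-separated weight vectors. We then hide a small improvement near one of these vectors.

Put $\alpha=32\lambda$ and $h=\alpha\delta/4$. Let $Y$ be a $\delta$-packing of size $\nu=\nu_\alpha(\delta)$ on which $a\geq\alpha$.

\paragraph{Encoding the order by sets.}
For an offset $o\in\{0,h\}$, put $u(\zeta)=1-a(\zeta)+o$. Call $\pi(\zeta)=\lfloor u(\zeta)/(2h)\rfloor$ the \emph{period} of $\zeta$. Both $u$ and $\pi$ are nondecreasing along $\preceq$. Let
\[
Z=\{\xi\in Y: u(\xi)<(2\pi(\xi)+1)h\}.
\]
Each member of $Y$ belongs to $Z$ for exactly one offset. We may therefore choose $o$ so that $n=\size{Z}\geq\nu/2$, and then $n\geq2$.

To each $\xi\in Z$ assign a different binary digit position, and let $C_\xi$ be the set of $s\in[0,h)$ for which that digit of $s/h$ is $1$. Each $C_\xi$ has measure $h/2$, and so does the symmetric difference of any two of them.

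For any $\zeta\in\Xi$, at most one $\xi\in Z$ satisfies both $\xi\preceq\zeta$ and $\pi(\xi)=\pi(\zeta)$. Indeed, $2h\leq\delta$, so these conditions imply $\zeta\in N_\delta(\xi)$. Put $C(\zeta)=C_\xi$ if such a $\xi$ exists, and $C(\zeta)=\emptyset$ otherwise. Let $v(\zeta)=(2\pi(\zeta)+1)h$ and $R=1+o+h/2-\alpha/2\leq1$, and define
\[
M_\zeta=\Big(\big[0,\min\{u(\zeta),v(\zeta)\}\big)\cup\big(v(\zeta)+C(\zeta)\big)\Big)\cap[0,R).
\]
For $\xi\in Z$ the intersection removes nothing, since $v(\xi)+h\leq u(\xi)+2h\leq1+o-\alpha/2$. These sets have three properties.
\begin{enumerate}
\item[(a)] If $\zeta\preceq\zeta'$, then $M_\zeta\subseteq M_{\zeta'}$. For equal periods, this holds because $u(\zeta)\leq u(\zeta')$ and $C(\zeta)\subseteq C(\zeta')$. Otherwise $M_{\zeta'}$ contains all of $[0,v(\zeta)+h)\cap[0,R)$.
\item[(b)] The measure of $M_\zeta$ is at most $u(\zeta)+h/2$, with equality on $Z$. Equivalently, $R-\size{M_\zeta}\geq a(\zeta)-\alpha/2$, with equality on $Z$.
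\item[(c)] Distinct $\xi,\xi'\in Z$ satisfy $\size{M_\xi\triangle M_{\xi'}}\geq h/2$. For equal periods, this follows from the choice of $C_\xi$ and $C_{\xi'}$. If $\pi(\xi)<\pi(\xi')$, then $M_{\xi'}$ contains $[v(\xi),v(\xi)+h)$, while $M_\xi$ contains only half of it.
\end{enumerate}

\paragraph{The weight sets.}
Partition $[0,R)$ into finitely many intervals so that each $M_\zeta$ is a union of them. The step functions on this partition form a Euclidean space under the $L^2$ norm, with one coordinate per interval. Let $W_\zeta$ be the unit ball of the coordinate subspace supported on $M_\zeta$. By (a), these sets are nested by zero-padding.

We can also make the dimensions agree with the parameter sizes. Multiply all sizes by the number of intervals, which leaves $a$ unchanged. Then give each $\zeta$ as many further coordinates as it needs, from the start of a common list. Since $p$ increases strictly along $\prec$, the number of added coordinates is nondecreasing, and nesting is preserved. The indicator functions below are zero on the added coordinates.

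Define
\[
F(w)=\tfrac18\big(\alpha/2+\norm{w-\mathbf{1}_{[0,R)}}^2\big),\qquad x_\xi=\mathbf{1}_{M_\xi}\in W_\xi\quad(\xi\in Z).
\]
On the unit ball, $\alpha/16\leq F\leq9/16$ and $\norm{\nabla F}\leq1/2$. The Hessian of $F$ is $I/4$. By (b),
\begin{equation}\label{eq:tie}
F\geq a(\zeta)/8\ \text{ on }W_\zeta\text{ for all }\zeta\in\Xi,\qquad F(x_\xi)=a(\xi)/8\ \text{ for }\xi\in Z.
\end{equation}
By (c), the open balls of radius $\rho=\sqrt{h/8}$ around the points $x_\xi$ are disjoint.

\paragraph{The losses.}
Let
\[
\phi(w)=\frac{\rho^2}{8}\Big(\max\Big\{0,\,1-\frac{\norm{w}^2}{\rho^2}\Big\}\Big)^2.
\]
Its maximum is $\phi(0)=\alpha\delta/256$. Its gradient is continuous, has norm at most $\rho/2$, and vanishes for $\norm{w}\geq\rho$. For $\norm{w}<\rho$, its Hessian has eigenvalues in $[-1/2,1]$. Given signs $z_{j,\xi}\in\{-1,1\}$, define
\[
\ell_j(w)=F(w)-\sum_{\xi\in Z}z_{j,\xi}\,\phi(w-x_\xi),
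\]
and let $\ell_{\zeta,j}$ be its restriction to $W_\zeta$. The balls are disjoint, so $\lambda\leq\ell_j\leq1$, $\norm{\nabla\ell_j}\leq1$, and $\nabla\ell_j$ is $5/4$-Lipschitz.\footnote{A layer in \cite{deWynter} may be any function of its weights. These losses are realized by one-hot inputs, a single middle layer $x\mapsto\sum_jx_j\ell_j(w)$, outer layers without weights, labels $0$, and the absolute loss.} Everything except the signs is revealed to the algorithm.

Put
\[
b=\frac{64\epsilon}{\alpha\delta}=\frac{\epsilon'}{10\delta}\leq\frac1{10},\qquad\text{so that}\qquad b\,\phi(0)=\frac\epsilon4.
\]
Under $\mathbb{P}_0$, let all signs be independent and uniform. Under $\mathbb{P}_\xi$, change only the signs $z_{j,\xi}$, giving each of them mean $b$. Take $\size{D}$ so large that, under each $\mathbb{P}_\xi$, with probability at least $0.99$ all $n$ averages $\size{D}^{-1}\sum_jz_{j,\xi'}$ are within $\alpha b/16$ of their means.

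On this event every average has absolute value less than $1/8$. So $\eh$ is $1/8$-strongly convex, and the instance is regular. By \eqref{eq:tie},
\[
\eh(x_\xi)\leq\frac{a(\xi)}{8}-\frac{15}{16}\cdot\frac{\epsilon}{4}\leq\frac{a(\xi)}{8}\Big(1-\frac{3\epsilon}{2}\Big).
\]
On the other hand, every $w\in W_\zeta$ outside the ball around $x_\xi$ satisfies
\[
\eh(w)\geq F(w)-\frac{\alpha}{16}\cdot\frac\epsilon4\geq\Big(1-\frac\epsilon4\Big)F(w)\geq\frac{a(\zeta)}{8}\Big(1-\frac\epsilon4\Big).
\]
Since $(1-3\epsilon/2)/(1-\epsilon/4)<1-\epsilon$, the weights of every $\epsilon$-optimal pair lie in the ball around $x_\xi$.

\paragraph{Counting queries.}
Take an algorithm that attains $N=Q(\epsilon)$, and stop it if it attempts more than $N$ queries. Let $\mathcal{E}_\xi$ be the event that it outputs weights in the ball around $x_\xi$. Then $\mathbb{P}_\xi(\mathcal{E}_\xi)\geq0.99\cdot\frac23=0.66$.

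A query in that ball depends only on one sign $z_{j,\xi}$, and a query outside all the balls depends on no sign. Let $N_\xi$ count the queries in the ball around $x_\xi$. The relative entropy of a uniform sign with respect to a sign of mean $b$ is $-\frac12\ln(1-b^2)\leq b^2$. By the chain rule, the relative entropy between the transcripts under $\mathbb{P}_0$ and $\mathbb{P}_\xi$ is at most $b^2\,\E_0N_\xi$. Pinsker's inequality gives
\[
\mathbb{P}_\xi(\mathcal{E}_\xi)\leq\mathbb{P}_0(\mathcal{E}_\xi)+\sqrt{b^2\,\E_0N_\xi/2}.
\]
The events $\mathcal{E}_\xi$ are disjoint, and $\sum_\xi N_\xi\leq N$. Averaging over $Z$ and using the concavity of the square root, we obtain
\[
0.66\leq\frac1n+\sqrt{\frac{b^2N}{2n}}.
\]
As $n\geq2$, it follows that
\[
N\geq\frac{n}{20b^2}\geq\frac{\nu}{40}\cdot\frac{100\,\delta^2}{(\epsilon')^2}\geq\nu\Big(\frac{\delta}{\epsilon'}\Big)^2,
\]
which proves Lemma~\ref{lem:lower}.

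\end{document}
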